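\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbb}{\mathbb}
\newcommand{\scr}{\mathcal}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\hfill\rule{.08in}{.08in}\par\medskip}

\title{\bf Short Proofs for Consensus with Limited Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network whose agents see only linear functions of their neighbors' states is called well-configured if agreement of these functions forces all states to be equal. Zhu, Lin, Liu and Morse showed that a strongly connected network is well-configured whenever the kernels of the functions are independent along each ear of an ear decomposition. This paper proves that theorem in one paragraph, with no auxiliary results and no separate treatment of cycles and paths. Their four convergence theorems for well-configured networks are also reproved under the original hypotheses. The three for symmetric graphs rest on one descent inequality. The one for directed cycles follows from the parallelogram law and a summation by parts, which replace an analysis of eigenvalues and Jordan blocks and give an explicit rate.
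\end{abstract}

\section{Introduction}

A consensus algorithm brings the states of a group of agents to a common value through exchanges between neighbors. When whole states are exchanged, agreement between neighbors spreads across any connected network. When only a linear function of each state is exchanged, every agent may appear to agree with its neighbors although the states differ. Zhu, Lin, Liu and Morse \cite{zhu} showed how to choose the functions so that this cannot happen, and gave algorithms which then reach a consensus on symmetric graphs and on directed cycles.

The same issue has been met in several settings. For matrix-weighted consensus, one can grow clusters of agreeing agents by comparing kernels along paths \cite{trinh}, or repeatedly shrink a subspace attached to each edge by intersecting sums of subspaces over all paths between its ends \cite{pan}. Discrete-time algorithms for fixed and switching undirected graphs are analyzed in \cite{tran}. In the language of cellular sheaves, the question is when a sheaf approximates the constant sheaf \cite[Section 8.6]{hansen}.

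The purpose of this paper is to simplify the proof of the main theorem of \cite{zhu}, by which we mean its Theorem~1, the ear decomposition criterion. The original argument treats cycles (Lemma~2 there), then cycles with some states identified (Lemma~3), then paths closed up by an added arc (Corollary~3), and ends with an induction having two cases. The proof given here examines one sum along one ear. Its two ingredients, a telescoping sum and the order of the ears, are both present in \cite{zhu}, and sums along paths also underlie \cite{trinh,pan}. Our contribution is to remove all the intermediate statements and reductions. We also reprove the other six theorems of \cite{zhu}. The greatest change of method is in Theorem~7, on directed cycles. We know of no earlier proofs of Theorems~1 and~7 besides those of Zhu et al. Our theorems carry the same numbers as in the arXiv version of \cite{zhu}, to which all comparisons refer. No proof below relies on a cited result.

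The model is that of \cite{zhu}. There are $m>1$ agents with labels in $\mathbf{m}=\{1,\ldots,m\}$, and agent $i$ has a state $x_i\in\R^n$. The neighbor graph $\bbb N$ is a directed graph on $\mathbf{m}$ without self-arcs. We write $\scr N_i$ for the set of $j$ such that $(j,i)$ is an arc, and $d_i=|\scr N_i|$. Each arc $(j,i)$ carries a real matrix $C_{ji}$ with $n$ columns and kernel $\scr K_{ji}$, and delivers the signal $C_{ji}x_j$ to agent $i$. The graph together with these matrices is denoted by $\bar{\bbb N}$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $x={\rm column}\{x_1,\ldots,x_m\}$.

\section{Well-configured Systems}

A vector $x$ is in {\em local agreement} if $x_i-x_j\in\scr K_{ji}$ for every arc $(j,i)$, and is a {\em consensus} if $x_1=\cdots=x_m$. Following \cite{zhu}, we call $\bar{\bbb N}$ {\em well-configured} if every vector in local agreement is a consensus. An algorithm {\em reaches a consensus} if, from every initial state, $x(t)$ converges to a consensus.

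The convergence proofs, though not the proof of the main theorem, use this property in a quantitative form. The quadratic form
\[
V(x)=\sum_{i\in\mathbf m}\sum_{j\in\scr N_i}\|C_{ji}(x_i-x_j)\|^2
\]
vanishes exactly on the vectors in local agreement. If $\bar{\bbb N}$ is well-configured, $V$ therefore has a positive minimum $\lambda$ on the unit sphere of the subspace $\{x:\sum_i x_i=0\}$. Adding a common vector to all states does not change $V$, so for every $x$,
\begin{equation}\label{eq:gap}
V(x)\ge\lambda\sum_{i\in\mathbf m}\|x_i-\bar x\|^2,
\qquad \bar x=\frac1m\sum_{i\in\mathbf m}x_i .
\end{equation}

\section{System Design}

This section proves the main theorem and its two companions for symmetric graphs.

\subsection{Strongly Connected Graphs}

An {\em ear decomposition} of $\bbb N$ is a sequence $\bbb E_0,\ldots,\bbb E_p$ of arc-disjoint directed cycles and paths, called {\em ears}, whose union is $\bbb N$. The ear $\bbb E_0$ is a cycle. A later ear meets the union of its predecessors in exactly one vertex if it is a cycle, and in exactly its two end-vertices if it is a path. The graphs having such a decomposition are the strongly connected ones \cite[Theorem 7.2.2]{digraphs}.

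We write every ear as $v_0\to v_1\to\cdots\to v_l$. The cycle $\bbb E_0$ starts and ends at an arbitrarily chosen vertex $r$, and a later cycle starts and ends at the vertex it shares with its predecessors. Thus for every ear after the first, $v_0$ and $v_l$ lie on earlier ears.

A family of subspaces $\scr S_1,\ldots,\scr S_l$ is {\em independent} if $\scr S_k\cap\sum_{h\ne k}\scr S_h=0$ for each $k$. The family of kernels of an ear has one member for each arc.

\begin{theorem}\label{thm:main}
Let $\bbb N$ be strongly connected, with an ear decomposition in which the kernels $\scr K_{ji}$, $(j,i)\in\bbb E$, are independent for every ear $\bbb E$. Then $\bar{\bbb N}$ is well-configured.
\end{theorem}

\begin{pf}{Theorem \ref{thm:main}}
Let $x$ be in local agreement, and suppose that some vertex has a state other than $x_r$. Let $v_0\to\cdots\to v_l$ be the first ear containing such a vertex. Its ends are equal to $r$ or lie on earlier ears, so both have state $x_r$. Hence
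\[
\sum_{k=1}^{l}\,(x_{v_k}-x_{v_{k-1}})=x_{v_l}-x_{v_0}=0 .
\]
The $k$th term lies in the kernel of the $k$th arc. Being minus the sum of the other terms, it also lies in the sum of the other kernels, so it is zero by independence. Thus every vertex of this ear has state $x_r$, a contradiction.
\end{pf}

The saving comes from following one vector $x$ rather than a property of subgraphs. A path with a nonzero kernel is never well-configured on its own. For this reason \cite{zhu} develops a conditional form of well-configuration, in which some states are assumed equal, and reduces it to the case of a cycle. For a fixed $x$ all that matters is that the two ends of an ear have the same state, whether or not they are the same vertex.

\subsection{Symmetric Directed Graphs}

The graph $\bbb N$ is {\em symmetric} if the reverse of each arc is an arc. We call a pair of opposite arcs an {\em edge}.

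\begin{theorem}\label{thm:sym}
For symmetric $\bbb N$, there are matrices with nonzero kernels making $\bar{\bbb N}$ well-configured if and only if $\bbb N$ is strongly connected and $n\ge2$.
\end{theorem}

\begin{pf}{Theorem \ref{thm:sym}}
If both conditions hold, take two distinct lines as the kernels of the two arcs of each edge. Local agreement then makes adjacent states equal, and hence all states. If $\bbb N$ is not strongly connected, it is disconnected, and every $x$ which is constant on components is in local agreement. If $n=1$ and all kernels are nonzero, every $x$ is in local agreement.
\end{pf}

A {\em symmetric ear decomposition} is an ear decomposition of the undirected graph formed by the edges. It is defined as above, with edges in place of arcs, and exists exactly when that graph is $2$-edge-connected (see \cite{zhu}).

\begin{theorem}\label{thm:symear}
Let $\bbb N$ be symmetric, with a symmetric ear decomposition. If $C_{ij}=C_{ji}$ on every edge and the kernels of each ear, one for each edge, are independent, then $\bar{\bbb N}$ is well-configured. If no ear has more than $n$ edges, such matrices can be chosen with all kernels nonzero.
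\end{theorem}

\begin{pf}{Theorem \ref{thm:symear}}
Traverse each ear in one direction. The proof of Theorem~\ref{thm:main} then applies word for word. For the last claim, let the kernel of the $k$th edge of each ear be the $k$th coordinate axis.
\end{pf}

\section{Algorithms for Symmetric Directed Graphs}

Let $\bbb N$ be symmetric and put $Q_{ij}=C_{ij}'C_{ij}+C_{ji}'C_{ji}$. We do not require $C_{ij}=C_{ji}$. The three algorithms proposed in \cite{zhu} for such graphs all have the form
\begin{equation}\label{eq:sym}
x_i(t+1)=x_i(t)-\frac1{2g_i}\sum_{j\in\scr N_i}w_{ij}(t)\,Q_{ij}\big(x_i(t)-x_j(t)\big),
\qquad i\in\mathbf m,
\end{equation}
with $g_i>0$ and $w_{ij}(t)=w_{ji}(t)\ge0$.

\subsection{Fixed Symmetric Directed Graphs}

The first algorithm uses a common diminishing stepsize, and the second uses local degrees.

\begin{theorem}\label{thm:grad}
Let $\bbb N$ be symmetric and strongly connected, and let $\bar{\bbb N}$ be well-configured. Take $g_i=1$ and $w_{ij}(t)=2\alpha(t)$, where $\alpha(t)>0$, $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$. Then \eqref{eq:sym} reaches a consensus.
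\end{theorem}

\begin{theorem}\label{thm:fixed}
Let $\bbb N$ be symmetric and strongly connected, let $\bar{\bbb N}$ be well-configured, and let every $C_{ji}$ have orthonormal rows. Take $g_i=d_i+1$ and $w_{ij}(t)=1$. Then \eqref{eq:sym} reaches a consensus exponentially fast.
\end{theorem}

Orthonormal rows are also the normalization of \cite{zhu}, both here and in Theorem~\ref{thm:vary}. The proofs need one lemma, which is the usual descent estimate for a gradient step. Write
\[
\|x\|_g^2=\sum_{i\in\mathbf m}g_i\|x_i\|^2,\qquad
V_w(x)=\sum_{i\in\mathbf m}\sum_{j\in\scr N_i}w_{ij}\|C_{ji}(x_i-x_j)\|^2 .
\]

\begin{lemma}\label{lem:descent}
Let $x\mapsto x^+$ be one step of \eqref{eq:sym} with weights $w_{ij}$. If $\|C_{ji}\|\le1$ for every arc and $\sum_{j\in\scr N_i}w_{ij}\le(1-\frac1m)g_i$ for every $i$, then
\[
\|x^+\|_g^2\le\|x\|_g^2-\tfrac1m V_w(x).
\]
\end{lemma}

\begin{pf}{Lemma \ref{lem:descent}}
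Put $y_{ij}=x_i-x_j$ and $f_i=\sum_{j\in\scr N_i}w_{ij}Q_{ij}y_{ij}$. Pairing opposite arcs gives
\[
\sum_i x_i'f_i=\frac12\sum_i\sum_{j\in\scr N_i}w_{ij}\,y_{ij}'Q_{ij}y_{ij}=V_w(x).
\]
Since $0\preceq Q_{ij}\preceq2I$, we have $\|Q_{ij}y\|^2\le2y'Q_{ij}y$. By the Cauchy--Schwarz inequality,
\[
\|f_i\|^2\le\Big(\sum_{j\in\scr N_i}w_{ij}\Big)\sum_{j\in\scr N_i}w_{ij}\|Q_{ij}y_{ij}\|^2
\le2\Big(1-\frac1m\Big)g_i\sum_{j\in\scr N_i}w_{ij}\,y_{ij}'Q_{ij}y_{ij}.
\]
As $x_i^+=x_i-f_i/(2g_i)$, it follows that
\[
\|x^+\|_g^2-\|x\|_g^2=-\sum_ix_i'f_i+\sum_i\frac{\|f_i\|^2}{4g_i}
\le-V_w(x)+\Big(1-\frac1m\Big)V_w(x),
\]
which is the claim.
\end{pf}

The update \eqref{eq:sym} preserves $\sum_ig_ix_i$, because the contributions of opposite arcs cancel. It also commutes with adding a common vector to all states. In the next two proofs we may therefore assume that $\sum_ig_ix_i(t)=0$ for all $t$, and show that $x(t)\to0$.

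\begin{pf}{Theorem \ref{thm:grad}}
Dividing all $C_{ji}$ by a constant $\kappa>0$ and multiplying $\alpha(t)$ by $\kappa^2$ leaves the algorithm unchanged, so assume $\|C_{ji}\|\le1$. Since $\alpha(t)\to0$, Lemma~\ref{lem:descent} applies for all large $t$. With \eqref{eq:gap} it gives
\[
\|x(t+1)\|^2\le\Big(1-\frac{2\lambda\alpha(t)}m\Big)\|x(t)\|^2\le e^{-2\lambda\alpha(t)/m}\|x(t)\|^2 .
\]
Since $\sum_t\alpha(t)=\infty$, we get $x(t)\to0$.
\end{pf}

\begin{pf}{Theorem \ref{thm:fixed}}
Here $g_i\le m$, so $d_i=g_i-1\le(1-\frac1m)g_i$ and Lemma~\ref{lem:descent} applies with $V_w=V$. From $\sum_ig_ix_i=0$ and \eqref{eq:gap},
\[
\|x\|_g^2\le\sum_ig_i\|x_i-\bar x\|^2\le\frac m\lambda V(x).
\]
Hence $\|x(t+1)\|_g^2\le(1-\lambda/m^2)\|x(t)\|_g^2$.
\end{pf}

\subsection{Time-varying Symmetric Directed Graphs}

Now suppose that only the arcs of a symmetric spanning subgraph $\bbb N(t)$ of $\bbb N$ are used at time $t$, and let $d_i(t)$ be the number of neighbors of $i$ in $\bbb N(t)$. The Metropolis weights \cite{xiao} are
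\[
w_{ij}(t)=\frac1{1+\max\{d_i(t),d_j(t)\}}
\]
on the arcs of $\bbb N(t)$, and zero on the other arcs.

\begin{theorem}\label{thm:vary}
Let $\bbb N$ be symmetric and strongly connected, let $\bar{\bbb N}$ be well-configured, and let every $C_{ji}$ have orthonormal rows. If every arc of $\bbb N$ belongs to $\bbb N(t)$ for infinitely many $t$, then \eqref{eq:sym} with $g_i=1$ and the Metropolis weights reaches a consensus.
\end{theorem}

The proof in \cite{zhu} quotes a convergence theorem for paracontractions. We use instead the accumulation point argument behind such theorems, for which see Elsner, Koltracht and Neumann \cite{elsner}, and give it in full.

\begin{pf}{Theorem \ref{thm:vary}}
We have $\sum_jw_{ij}(t)\le d_i(t)/(1+d_i(t))\le1-\frac1m$, and every nonzero weight is at least $\frac1m$. By Lemma~\ref{lem:descent}, $x(t)$ is bounded and $V_{w(t)}(x(t))\to0$. Let $z$ be an accumulation point of $x(t)$, and call an arc $(j,i)$ {\em violated} if $C_{ji}(z_i-z_j)\ne0$. Choose $\delta>0$ and an open ball $\scr B$ centered at $z$ on which $\|C_{ji}(x_i-x_j)\|^2\ge\delta$ for every violated arc. Then choose $T$ such that $x(T)\in\scr B$ and $V_{w(t)}(x(t))<\delta/m$ for all $t\ge T$.

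If $t\ge T$ and $x(t)\in\scr B$, then $\bbb N(t)$ has no violated arc, so the step at time $t$ fixes $z$. Lemma~\ref{lem:descent}, applied to $x(t)-z$, gives $\|x(t+1)-z\|\le\|x(t)-z\|$, and so $x(t+1)\in\scr B$. By induction these conclusions hold for all $t\ge T$. The distance to the accumulation point $z$ is thus eventually nonincreasing, so $x(t)\to z$. Every arc is used after time $T$, so none is violated. Hence $z$ is in local agreement and is a consensus.
\end{pf}

\section{Algorithms for Directed Graphs}

Let $\bbb N$ be the directed cycle $1\to2\to\cdots\to m\to1$, with indices read modulo $m$. Let $P_i$ be the orthogonal projection onto $\scr K_{i-1,i}^{\perp}$. The algorithm of \cite{zhu} for this graph is
\begin{equation}\label{eq:cycle}
x_i(t+1)=x_i(t)-\tfrac12P_i\big(x_i(t)-x_{i-1}(t)\big),\qquad i\in\mathbf m .
\end{equation}
Both this algorithm and well-configuration depend only on the kernels, so we take $C_{i-1,i}=P_i$ in the definitions of $V$ and $\lambda$. Then $V(x)\le\sum_i\|x_i-x_{i-1}\|^2\le4\|x\|^2$, and so $\lambda\le4$.

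\begin{theorem}\label{thm:cycle}
Let $\bbb N$ be a directed cycle and let $\bar{\bbb N}$ be well-configured. From every initial state, \eqref{eq:cycle} converges exponentially fast to a consensus $x^*$. More precisely, with $\rho=\sqrt{1-\lambda/4}<1$,
\[
\|x(t)-x^*\|\le\frac{\rho^t}{2(1-\rho)}\sqrt{V(x(0))}.
\]
\end{theorem}

The idea is to follow the residuals $u_i=P_i(x_i-x_{i-1})$ in place of the states.

\begin{pf}{Theorem \ref{thm:cycle}}
We have $V(x)=\sum_i\|u_i\|^2$, and one step of \eqref{eq:cycle} is $x_i^+=x_i-\frac12u_i$. Since $P_iu_i=u_i$, the new residuals are
\begin{equation}\label{eq:res}
u_i^+=P_i\,\frac{u_i+u_{i-1}}2 .
\end{equation}
Put $\Delta=\sum_i\|u_i-u_{i-1}\|^2$. Orthogonal projections do not increase length, so the parallelogram law gives
\[
V(x^+)\le\sum_i\Big\|\frac{u_i+u_{i-1}}2\Big\|^2=V(x)-\frac\Delta4 .
\]
Summation by parts around the cycle, the Cauchy--Schwarz inequality and \eqref{eq:gap} give
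\[
V(x)=\sum_iu_i'(x_i-x_{i-1})=\sum_i(u_i-u_{i+1})'(x_i-\bar x)\le\sqrt{\Delta\,V(x)/\lambda}.
\]
Thus $\Delta\ge\lambda V(x)$, and $V(x^+)\le\rho^2V(x)$. Consequently
\[
\|x(t+1)-x(t)\|=\tfrac12\sqrt{V(x(t))}\le\tfrac12\rho^t\sqrt{V(x(0))}.
\]
Summing this geometric series shows that $x(t)$ has a limit $x^*$ satisfying the stated bound. Since $V(x^*)=0$, the limit is a consensus.
\end{pf}

The recursion \eqref{eq:res} is a projected averaging iteration of the kind studied by Mou, Liu and Morse \cite{mou}. The proof of Proposition~1 in \cite{zhu} observes that the states obey it when $x_i(0)\in{\rm image}\;P_i$ for all $i$. The point here is that the residuals obey it from every initial state. This makes unnecessary Lemmas~10--12 of \cite{zhu}, which locate the eigenvalues of the update matrix, identify its fixed vectors, and exclude nontrivial Jordan blocks at the eigenvalue one.

The rate $\rho$ is attained when every $P_i=I$. In that case $\lambda=4\sin^2(\pi/m)$, and $\rho=\cos(\pi/m)$ is the modulus of the eigenvalue $(1+e^{2\pi\sqrt{-1}/m})/2$ of the update matrix.

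\section{Conclusion}

The ear decomposition criterion of Zhu, Lin, Liu and Morse has been proved in full by summing state differences along the first ear on which a consensus could fail. Their convergence theorems for well-configured symmetric graphs and directed cycles have been derived from elementary inequalities for sums of squares, without mixed matrix norms, Jordan forms or quoted convergence theorems. The two exponential results now come with explicit rates.

The argument for directed cycles depends on each agent having exactly one incoming and one outgoing arc. It does not settle the question, raised in \cite{zhu}, of finding an algorithm for every well-configured strongly connected graph.

\end{document}
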